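\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE \bf A Cauchy--Schwarz Proof of the\\
Gaussian Privacy Constrained Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Akyol, Langbort and
Ba\c{s}ar on communication under a privacy constraint. The source $X$ and
the private information $\theta$ are scalars with a nondegenerate joint
Gaussian law, distortion is quadratic, and privacy is measured by
conditional entropy or by mean squared error. The theorem states that a
noiseless linear encoder $X+\alpha\theta$ achieves the Stackelberg
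equilibrium among all stochastic encoders, and that the equilibrium is
essentially unique: every equilibrium produces the same reconstruction. We
read the privacy constraint as a bound on one inner product. Optimality
and uniqueness then follow from one application of the Cauchy--Schwarz
inequality. The argument also gives optimal encoders for the single-letter
compression problem and for a power constrained Gaussian channel.
\end{abstract}

\section{Introduction}
This paper concerns a transmitter that wants a receiver to estimate a
source $X$ well, while limiting what the estimate discloses about a
correlated private variable $\theta$. The transmitter commits to an
encoder, and the receiver responds with the most accurate decoder. Should
the transmitter add noise, quantize, or subtract a part of $\theta$ from
the source? How much analysis does the answer require?

Akyol, Langbort and Ba\c{s}ar \cite{ALB} posed this problem as a
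Stackelberg version of the model of Crawford and Sobel \cite{CS}. Their
main result \cite[Theorem 2]{ALB} says that subtraction is optimal for
jointly Gaussian scalars and quadratic distortion. Their argument reduces
the problem to jointly Gaussian encoders and studies the endpoints and the
shape of the trade-off curve. It then bounds a Lagrange multiplier to
eliminate the additive noise, and compares the two roots of a quadratic.

The closest later work that we know is by Tripathy, Wang and Ishwar
\cite[Proposition 3]{TWI}, who find the same trade-off by minimizing
leakage under a distortion budget. They bound the leakage through a linear
estimate of the private variable, and regard random variables as vectors.
We use both ideas. They then minimize a ratio of quadratic functions over
a ball, in coordinates, and it is this optimization that we avoid. For
mean squared privacy, Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} treat
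a weighted sum of the two costs, also for vectors. They use a spectral
decomposition that comes from Tamura's semidefinite approach to Bayesian
persuasion \cite{Tamura}. To reach the constrained problem along that
route, one must compute an eigenvector and match the weight to the privacy
level. Zhao et al.\ \cite{Zhao} characterize the corresponding mean
squared frontier in representation learning.

Our proof rests on one observation. If $S=X+\alpha\theta$ with
$\alpha\le0$, then
\[
X=S+|\alpha|\,\theta .
\]
Among the directions that the privacy constraint allows, the direction of
$S$ has the largest inner product with \emph{each of the two summands}.
For the first summand this is the Cauchy--Schwarz inequality, and for the
second it is the constraint itself. The contributions, all for the
nondegenerate scalar quadratic Gaussian model, are as follows:
\begin{itemize}
\item We prove \cite[Theorem 2]{ALB}, with a sign misprint corrected, over
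all stochastic encoders and along the whole trade-off curve, endpoints
included. The proof uses no reduction to Gaussian encoders, no
differentiation, no eigenvalues and no property of the curve.
\item We obtain essential uniqueness from the equality case, and describe
what it implies for the transmitted message.
\item We obtain optimal encoders for single-letter compression and for a
Gaussian channel by changing one inequality.
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
For square integrable random variables we write $\ip AB=\E\{AB\}$ and
$\|A\|^2=\ip AA$. Equalities between random variables hold almost surely.
Logarithms are natural, $H$ is differential entropy, $I$ is mutual
information, and $H(G|T)=H(G)-I(G;T)$.

\subsection{Setting-1: Simple Equilibrium}
Let $(X,\theta)$ be zero-mean Gaussian with covariance
\[
\sigma_X^2\begin{bmatrix}1&\rho\\ \rho&r\end{bmatrix},
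\qquad \sigma_X^2>0,\quad \rho\ge0,\quad r>\rho^2 .
\]
Replacing $\theta$ by $-\theta$ covers negative $\rho$. At $r=\rho^2$ the
decoder in \cite[Theorem 2]{ALB} is undefined, so that theorem also
presupposes $r>\rho^2$.

An encoder $Y=g(X,\theta)$ is an arbitrary conditional distribution of a
real message $Y$ given $(X,\theta)$. The receiver chooses $\hat X=h(Y)$ to
minimize $D_C=\|X-\hat X\|^2$, so that $\hat X=\E\{X|Y\}$. Since the error
is orthogonal to $\hat X$,
\begin{equation}\label{orth}
\ip X{\hat X}=\|\hat X\|^2,\qquad D_C=\sigma_X^2-\|\hat X\|^2 .
\end{equation}
Write the privacy level as $J_P=\frac12\log(2\pi eD_P)$, with $D_P>0$.
Three forms of the privacy constraint appear in \cite{ALB}:
\begin{align}
H(\theta|\hat X)&\ge J_P, \tag{P1}\\
\|\theta-\E\{\theta|Y\}\|^2&\ge D_P, \tag{P2}\\
H(\theta|Y)&\ge J_P. \tag{P3}
\end{align}
They are not equivalent for general encoders, and we treat all three.

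\begin{problem}
Fix one of (P1)--(P3). Find an encoder that minimizes $D_C$ subject to
this constraint.
\end{problem}

A minimizer, together with its decoder, is called an \emph{equilibrium}.
The privacy levels of interest lie between
\[
D_{\min}=\sigma_X^2(r-\rho^2)\quad\text{and}\quad D_{\max}=\sigma_X^2r .
\]
Below $D_{\min}=\Var(\theta|X)$, the encoder $Y=X$ is feasible and has
zero distortion. Above $D_{\max}=\|\theta\|^2$, no encoder is feasible.

We need one standard fact, a form of the inequality between estimation
error and entropy \cite[Section 8.6]{CT}. We include its proof.

\begin{lemma}\label{lem}
Let $G\neq0$ be zero-mean Gaussian, let $V$ be a function of a random
variable $T$ with $\|V\|=1$, and let $D>0$. If
$\|G-\E\{G|T\}\|^2\ge D$, or if $H(G|T)\ge\frac12\log(2\pi eD)$, then
\[
\ip GV^2\le\|G\|^2-D .
\]
Under the entropy hypothesis, equality implies that the law of $G$ given
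$T$ is $\mathcal N(\ip GV V,D)$.
\end{lemma}

\begin{proof}
Put $c=\ip GV$. Since $\|G-cV\|^2=\|G\|^2-c^2$, the claim is that
$\|G-cV\|^2\ge D$. Under the first hypothesis this holds because $cV$ is
an estimate of $G$ from $T$. Under the second, the mean relative entropy
of the law of $G$ given $T$ with respect to $\mathcal N(cV,D)$ is
\begin{align*}
&-H(G|T)+\tfrac12\log(2\pi D)+\frac{\|G-cV\|^2}{2D}\\
&\qquad\le\frac{\|G-cV\|^2-D}{2D}.
\end{align*}
Relative entropy is nonnegative and vanishes only for equal laws, which
gives both assertions.
\end{proof}

\subsection{Setting-2: Compression}
For compression we consider the single-letter problem that is evaluated in
\cite[Theorem 3]{ALB}.

\begin{problem}
Given $0<R<\infty$, solve Problem 1 under the additional constraint
$I(X,\theta;Y)\le R$.
\end{problem}

\subsection{Setting-3: Noisy Channel}
Here the encoder produces $U=g(X,\theta)$ and the receiver sees $Y=U+Z$,
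where $Z\sim\mathcal N(0,\sigma_Z^2)$ is independent of $(X,\theta,U)$.

\begin{problem}
Given $P_T>0$ and $\sigma_Z^2>0$, minimize $D_C$ subject to
$\|U\|^2\le P_T$ and one of (P1)--(P3).
\end{problem}

\section{Main Results}
\subsection{Simple Equilibrium}
The following is the main theorem of \cite{ALB}.

\begin{theorem}\label{main}
In Setting-1, let $D_{\min}\le D_P\le D_{\max}$. Under each of (P1)--(P3),
the mappings $g(X,\theta)=X+\alpha\theta$ and $h(Y)=\kappa Y$ form an
equilibrium, where
\begin{align}
\alpha&=-\frac\rho r+\sqrt{\left(1-\frac{\rho^2}{r}\right)
\left(\frac{\sigma_X^2}{D_P}-\frac1r\right)},\label{alpha}\\
\kappa&=\frac{1+\alpha\rho}{1+2\alpha\rho+\alpha^2r}.\label{kappa}
\end{align}
Its distortion is $D_C=\alpha^2D_P$. It is essentially unique, in that
every equilibrium has $\hat X=\kappa(X+\alpha\theta)$.
\end{theorem}

\begin{remark}
In \cite{ALB} the second factor under the root is printed with the
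opposite sign, which makes $\alpha$ non-real for $D_P<D_{\max}$. Formula
\eqref{alpha} solves the quadratic equation derived there, with the choice
of root made at the end of that proof.
\end{remark}

\begin{proof}
Put $S=X+\alpha\theta$ and $V_*=S/\|S\|$.

\emph{Feasibility.} The square root in \eqref{alpha} falls from $\rho/r$
to $0$ as $D_P$ goes from $D_{\min}$ to $D_{\max}$. Hence
$-\rho/r\le\alpha\le0$, which gives $\kappa>0$ and
$\ip\theta S=\sigma_X^2(\rho+\alpha r)\ge0$. By \eqref{alpha},
\[
1+2\alpha\rho+\alpha^2r
=r\Big(\alpha+\frac\rho r\Big)^2+1-\frac{\rho^2}r=\frac{D_{\min}}{D_P}.
\]
Gaussian conditioning therefore gives $\E\{X|S\}=\kappa S$ and
\begin{align}
\Var(\theta|S)&=\|\theta\|^2-\ip\theta{V_*}^2\nonumber\\
&=\frac{\sigma_X^2(r-\rho^2)}{1+2\alpha\rho+\alpha^2r}=D_P.\label{tight}
\end{align}
Thus $Y=S$ meets (P1)--(P3) with equality. Its distortion is
$\Var(S-\alpha\theta\,|\,S)=\alpha^2D_P$.

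\emph{Optimality and uniqueness.} Take any feasible encoder. By
\eqref{orth}, we must show that $\|\hat X\|\le\|\kappa S\|$, with equality
only if $\hat X=\kappa S$. We may assume $\hat X\ne0$ and put
$V=\hat X/\|\hat X\|$. Lemma~\ref{lem}, with $G=\theta$ and $T=\hat X$ or
$T=Y$, and \eqref{tight} give $\ip\theta V\le\ip\theta{V_*}$. The
Cauchy--Schwarz inequality gives $\ip SV\le\|S\|=\ip S{V_*}$. Since
$X=S+|\alpha|\theta$,
\begin{align}
\|\hat X\|=\ip XV&=\ip SV+|\alpha|\ip\theta V\nonumber\\
&\le\ip S{V_*}+|\alpha|\ip\theta{V_*}=\ip X{V_*},\label{key}
\end{align}
and $\ip X{V_*}=\|\kappa S\|$. Equality forces $\ip SV=\|S\|$, that is,
$V=V_*$. Then $\hat X=\|\kappa S\|V_*=\kappa S$.
\end{proof}

\begin{remark}
The comparison \eqref{key} follows the classical pattern of the
sufficiency part of the Neyman--Pearson lemma \cite{NP}. No multiplier has
to be found, because the encoder coefficient $|\alpha|$ already plays that
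role. Geometrically, \eqref{key} stands in for the triangle inequality for
the angles between $\theta$, $X$ and $\hat X$.
\end{remark}

\begin{remark}
By \eqref{alpha}, $D_C=\alpha^2D_P$ is an affine function of $D_P$ minus
$2\rho r^{-2}\sqrt{(r-\rho^2)D_P(D_{\max}-D_P)}$. For $\rho>0$ the
trade-off curve is therefore strictly convex, and not concave as stated in
\cite[Lemma 3]{ALB}.
\end{remark}

The message itself cannot be unique, since it can be relabeled. The next
statement describes the freedom that remains.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}, let $Y$ be an equilibrium
message and let $S=X+\alpha\theta$.
\begin{enumerate}
\item $S$ is a function of $Y$. If $(X,\theta,Y)$ is jointly Gaussian,
then $Y$ is an affine function of $S$. In particular, a linear encoder
with added independent Gaussian noise of positive variance is never
optimal.
\item Under (P3), $Y$ is independent of $(X,\theta)$ given $S$. If the
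encoder is also deterministic, then $Y$ and $S$ are functions of each
other.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $S=\E\{X|Y\}/\kappa$. In the jointly Gaussian case this is a
nonconstant affine function of $Y$, which proves the first part. Under
(P3), \eqref{tight} is the equality case of Lemma~\ref{lem} for
$G=\theta$, $T=Y$ and $V=V_*$. Hence the law of $\theta$ given $Y$ depends
on $S$ alone, and so does the law of $(X,\theta)=(S-\alpha\theta,\theta)$.
This is the conditional independence. If $Y$ is a function of
$(X,\theta)$, it is then independent of itself given $S$, so it is a
function of $S$.
\end{proof}

\begin{remark}
The second part fails under (P1) and (P2), so in those cases uniqueness
has to be stated for $\hat X$. Indeed, $W=\theta-\E\{\theta|S\}$ is
symmetric and independent of $S$. A message that encodes the pair
$(S,|W|)$ in one real number leaves the conditional means of $X$ and
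$\theta$ unchanged, and is thus also an equilibrium message.
\end{remark}

\subsection{Compression and Noisy Channel}
A rate or power limit affects the argument only through the bound on
$\ip SV$. The role of $S$ as an effective source was noted for a related
game in \cite{ALB2}, and the passage from compression to the channel is
Goblick's \cite{Goblick}. The following is the optimality assertion of
\cite[Theorems 3 and 4]{ALB}, with the constants recomputed. We do not
address uniqueness in these two settings.

\begin{theorem}\label{noisy}
Let $(X,\theta)$ be as in Setting-1 and let $0<D_P\le D_{\max}$. In
Problem 3 put $R=\frac12\log(1+P_T/\sigma_Z^2)$. Define
$\eta=1-e^{-2R}$ and
\[
D'=\max\Big\{D_{\min},\ D_{\max}-\frac{D_{\max}-D_P}{\eta}\Big\}.
\]
Let $\alpha,\kappa$ be given by \eqref{alpha} and \eqref{kappa} with $D'$
in place of $D_P$, and let $S=X+\alpha\theta$. Under each of (P1)--(P3):
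\begin{enumerate}
\item Problem 2 is solved by $Y=S+N$ and $h(Y)=\eta\kappa Y$, where
$N\sim\mathcal N(0,\|S\|^2(1-\eta)/\eta)$ is independent of $(X,\theta)$.
\item Problem 3 is solved by $U=\beta S$ and $h(Y)=\eta\kappa Y/\beta$,
where $\beta=\sqrt{P_T}/\|S\|$.
\end{enumerate}
In both cases $D_C=(1-\eta)\sigma_X^2+\eta\alpha^2D'$.
\end{theorem}

\begin{proof}
Put $Y_*=S+N$ and, this time, $V_*=Y_*/\|Y_*\|$. Then
$I(X,\theta;Y_*)=R$, $\E\{X|Y_*\}=\eta\kappa Y_*$, and
\[
\ip G{V_*}=\sqrt\eta\,\ip GS/\|S\|\ge0\quad\text{for }G=X,\theta,S .
\]
By \eqref{tight} at the level $D'$,
\[
\Var(\theta|Y_*)=D_{\max}-\eta(D_{\max}-D')\ge D_P,
\]
so $Y_*$ is feasible. If $\alpha\ne0$, then $D'>D_{\min}$ and this
inequality is an equality.

Take any feasible $Y$ with $\hat X\ne0$, and put $V=\hat X/\|\hat X\|$.
Lemma~\ref{lem} gives $|\alpha|\ip\theta V\le|\alpha|\ip\theta{V_*}$ as
before. Since $I(S;Y)\le R$,
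\[
H(S|Y)\ge\tfrac12\log\big(2\pi e(1-\eta)\|S\|^2\big).
\]
Lemma~\ref{lem} with $G=S$ now gives
$\ip SV\le\sqrt\eta\,\|S\|=\ip S{V_*}$. Hence \eqref{key} holds again, and
$Y_*$ is optimal. Its distortion is
$\sigma_X^2-\ip X{V_*}^2=\sigma_X^2-\eta(\sigma_X^2-\alpha^2D')$.

In Problem 3, data processing and the Gaussian capacity formula \cite{CT}
give $I(X,\theta;Y)\le I(U;Y)\le R$. No feasible encoder can therefore
improve on the optimum of Problem 2. The choice $U=\beta S$ has power
$P_T$ and attains that optimum, because $Y/\beta=S+Z/\beta$ and $Z/\beta$
has the law of $N$.
\end{proof}

\section{Conclusion}
For a nondegenerate scalar Gaussian pair and quadratic distortion, we have
derived the privacy constrained equilibrium and its essential uniqueness
by adding two inequalities, the privacy constraint and the
Cauchy--Schwarz inequality. The proof also shows why noise does not help
in the simple equilibrium: it moves the estimate off the direction of
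$X+\alpha\theta$, which makes the second inequality strict. The argument
relies on the estimate having a single direction, and we leave open
whether vector sources admit an equally short treatment.

\end{document}
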